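# The Best Way to Randomize Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online node classification, the Randomized Majority algorithm copies the label of a random labeled neighbor. We ask whether this is the right way to randomize the vote, and whether a vertex could do better if its neighbors passed on everything they know. Let $\Phi$ be the cut size, and let $\beta$ be the independence number of the graph without its cut edges. We show that the worst-case expected number of mistakes has leading term $\sqrt{2\beta\Phi}$ for Majority, $\sqrt{2\beta\Phi/3}$ for Randomized Majority, and $\sqrt{2\beta\Phi/\pi}$ for a new rule that uses the arctangent of the vote ratio. The last bound is optimal among all algorithms in which information travels forward along edges, even with messages of unlimited size. This follows from an exact equivalence: any family of linear bounds in $\Phi$ and $\beta$ that such an algorithm attains is also attained by a rule that only counts votes.

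## 1 Introduction

In online node classification, the vertices of a graph are requested one at a time, and the label of each must be predicted before it is revealed. The simplest algorithms hold a vote among the labeled neighbors. Brautbar [3] showed that the Majority algorithm makes at most $\Phi+\alpha$ mistakes, where $\Phi$ is the cut size and $\alpha$ is the independence number. Geri and Ozery [6] introduced Randomized Majority, which predicts each label with probability equal to its share of the vote. They showed that it can beat every deterministic algorithm on a clique. For general graphs they observed only that it inherits the bounds of Majority.

Their algorithm makes two choices: it turns votes into probabilities proportionally, and it uses nothing but the votes. In a social network, a user could just as well tell her friends everything she has heard. We ask what each choice costs.

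The first costs a little. Randomized Majority has exact constant $2/3$, in a sense defined below, and an arctangent rule improves this to $2/\pi$ (Theorems 1 and 2). The second costs nothing. Our main result, Theorem 4, shows that counting votes is exactly as powerful as forwarding unlimited messages. It is also exactly as powerful as an unrestricted algorithm whose bound must hold on every set of vertices. The arctangent rule is optimal in both models, for any number of labels (Theorem 5).

The order of growth $\sqrt{\alpha\Phi}$ is implicit in earlier work. Pelckmans and Suykens [11] showed, for a deterministic neighbor vote, that the degrees in the subgraph induced by the mistakes sum to at most $4\Phi$. With Turán's theorem this gives $\alpha+2\sqrt{\alpha\Phi}$ mistakes, and our Lemma 1 uses the same edge count. Algorithms that use the whole graph, such as Pounce [8] and random spanning trees [4], have bounds in terms of effective resistance, which can be much smaller on particular graphs. Our contribution is the equivalence, the optimal rule and the exact constants.

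Forward flow of information is a standard model in stochastic social learning [1, 9]. Online guarantees for subgroups are studied in [2], and characterizing all attainable mistake bounds goes back to Cover (see [12]). We borrow the use of indistinguishable views from distributed computing [10], and the logarithmic averaging in Theorem 5 from the proof that Hilbert's inequality is sharp [7].

Section 2 defines the problem and the algorithms. Section 3 analyzes the voting rules. Section 4 compares them with general algorithms, and Section 5 concludes.

## 2 The Online Node Classification Problem

### 2.1 Definition

An *instance* consists of a finite undirected graph $G=(V,E,w)$ with positive weights, a labeling $f:V\to K$ with $|K|=k\ge2$, and an order in which the vertices are requested. The adversary is oblivious, so the instance is fixed in advance. An *unrestricted* algorithm knows $G$, the current vertex, and all earlier requests and labels.

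Let $n_\ell(v)$ be the total weight of the edges from $v$ to earlier vertices labeled $\ell$. The correct and incorrect votes at $v$ are
$$s_v=n_{f(v)}(v),\qquad c_v=\sum_{\ell\ne f(v)}n_\ell(v).$$

**Definition 1.** For $S\subseteq V$, let $M(S)$ be the expected number of mistakes on $S$, and let
$$\Phi(S)=\sum_{v\in S}c_v,\qquad \beta(S)=\max_{\emptyset\ne T\subseteq S}\frac{|T|^2}{|T|+2w_=(T)},$$
where $w_=(T)$ is the total weight of the edges inside $T$ whose ends have the same label. We put $\beta(\emptyset)=0$, and omit $S$ when $S=V$.

Thus $\Phi$ is the weight of the cut. By Turán's theorem, a graph with $n$ vertices and $m$ edges has an independent set of size at least $n^2/(n+2m)$. So in an unweighted graph,
$$\beta(S)=\sum_{\ell\in K}\alpha\big(G[S\cap f^{-1}(\ell)]\big),\qquad\text{and}\qquad \alpha\le\beta\le k\alpha .$$

**Definition 2.** The *constant* of an algorithm is the infimum of all $C$ such that, for some $D\ge0$, every unweighted instance satisfies $M\le D\beta+\sqrt{C\beta\Phi}$.

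### 2.2 Algorithms

A *voting rule* is an algorithm whose distribution of predictions at $v$ depends only on the tallies $(n_\ell(v))_{\ell\in K}$. Majority predicts a label with the largest tally. Randomized Majority predicts in proportion to the tallies, and uniformly if they are all zero.

**Definition 3.** A vertex $u\neq v$ is an *ancestor* of $v$ if some path from $u$ to $v$ is increasing in the request order. The *view* of $v$ is the subgraph induced by $v$ and its ancestors, together with their relative order and the labels of the ancestors, up to isomorphism. An algorithm is *decentralized* if its distribution of predictions at $v$ depends only on the view of $v$.

For example, suppose that each vertex, once labeled, writes an arbitrary and possibly random note for its later neighbors, based on its label and the notes it has read. All the notes that reach $v$ can be simulated from its view, so such an algorithm is decentralized. Voting rules are a special case.

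## 3 Mistake Bounds for Voting Rules

### 3.1 The Arctangent Algorithm

The following rule trusts the majority slightly more than Randomized Majority does. It follows a $3:1$ vote with probability about $0.795$ rather than $0.75$.

**The Arctangent Algorithm**

*Input:* the tallies $n_\ell$ of the requested vertex, and their sum $n$.

1. If $n=0$, predict a uniformly random label.
2. Else, give each label $\ell$ probability $\frac2\pi\arctan\frac{n_\ell}{n-n_\ell}$, where $\arctan\infty=\frac\pi2$.
3. Give any remaining probability to a label with the largest tally.

We check that Step 2 assigns total probability at most 1. The function $u(y)=\frac2\pi\arctan\frac y{1-y}$ satisfies $u(0)=0$ and $u(y)+u(1-y)=1$. It is convex on $[0,\frac12]$, since $u'(y)=\frac2\pi\big(y^2+(1-y)^2\big)^{-1}$. On this interval it is therefore superadditive and satisfies $u(y)\le y$. If all the shares $n_\ell/n$ are at most $\frac12$, we are done. If one share $y$ exceeds $\frac12$, the other labels receive at most $u(1-y)=1-u(y)$ in total.

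The analysis rests on the fact that few vertices can have few correct votes. We write $z_+=\max(z,0)$.

**Lemma 1.** For every $S\subseteq V$ and $t\ge0$, we have $\sum_{v\in S}(t-s_v)_+\le\beta(S)\,(t+t^2/2)$.

*Proof.* Let $T=\{v\in S:s_v<t\}$, which we may assume is nonempty, and write $|T|=z\beta(S)$. If $z\le1$, the sum is at most $t\beta(S)$. Otherwise,
$$\sum_{v\in T}s_v\ge w_=(T)\ge\tfrac12\beta(S)(z^2-z)\ge\tfrac12\beta(S)(z-1)^2.$$
The sum in the lemma is then at most $\beta(S)\big(t+t(z-1)-\frac12(z-1)^2\big)\le\beta(S)(t+t^2/2)$. □

**Theorem 1.** For every $k$, every weighted instance and every $S\subseteq V$,
$$M(S)\le\beta(S)+\sqrt{C\,\beta(S)\,\Phi(S)},$$
where $C=2$ for Majority, $C=2/3$ for Randomized Majority, and $C=2/\pi$ for the Arctangent algorithm.

*Proof.* When $s_v>0$, the probability of a mistake at $v$ is at most $p(c_v/s_v)$, where $p(r)$ is respectively
$$\min(r,1),\qquad \frac r{1+r},\qquad \frac2\pi\arctan r.$$
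In each case $p(0)=0$, $p'\ge0$ and $\int_0^\infty p'=1$. The integral $I=\int_0^\infty(p')^2$ equals $1$, $1/3$ and $1/\pi$ respectively. For $\lambda>0$,
$$p(c_v/s_v)-\lambda c_v=\int_0^{c_v/s_v}\big(p'(r)-\lambda s_v\big)\,dr\le\int_0^\infty\big(p'(r)-\lambda s_v\big)_+\,dr.$$
So the probability of a mistake is at most $\lambda c_v$ plus the last integral. This also holds when $s_v=0$, since the integral is then 1. Summing over $S$, and applying Lemma 1 with $t=p'(r)/\lambda$, gives
$$M(S)\le\lambda\Phi(S)+\beta(S)\Big(1+\frac I{2\lambda}\Big).$$
The infimum over $\lambda$ is the stated bound, with $C=2I$. □

To show that these constants are exact, we isolate one clique. Call a nonempty clique $Q$ *terminal* if no vertex outside $Q$ has an earlier neighbor in $Q$.

**Lemma 2.** Let $Q$ be a terminal clique in an unweighted instance, and fix a decentralized algorithm. There are unweighted instances, indexed by $N$, with
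$$M\ge N\,M(Q),\qquad \Phi=N\Phi(Q)+O(1),\qquad \alpha\le N+O(1).$$
If all vertices of $Q$ have the same label, then also $\beta\le N+O(1)$.

*Proof.* Replace $Q$ by $N$ mutually nonadjacent copies, each with the same labels and outside neighbors as $Q$. Request the copies of a vertex consecutively, in its original position. An increasing path that enters a copy never leaves it, so every copied vertex has the same view as its original. The part outside the copies has fixed size, and an independent set meets each copy at most once. □

**Theorem 2.** The constants of the three algorithms are exactly $2$, $2/3$ and $2/\pi$. Moreover, suppose a binary rule predicts $\ell$ with probability $p(n_\ell/n_{-\ell})$ whenever both tallies are positive, where $p$ is continuous on $(0,\infty)$. If its constant is at most $2/\pi$, then $p(r)=\frac2\pi\arctan r$.

*Proof.* We use only two labels, $+$ and $-$. Let $r:(0,\sigma)\to(0,\infty)$ be piecewise continuous, with $zr(z)$ bounded. Request a large independent set labeled $-$. Then request a clique $Q$ labeled $+$, with vertices indexed by $0\le j<\sigma L$. For $j\geq1$, join vertex $j$ to $\lceil j\,r(j/L)\rceil$ of the negative vertices.

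For a rule that errs with probability $p(c_v/s_v)$, with $p$ continuous on the range of $r$, bounded convergence as $L\to\infty$ gives
$$\frac{M(Q)}L\to\int_0^\sigma p(r(z))\,dz,\qquad \frac{\Phi(Q)}{L^2}\to\int_0^\sigma z\,r(z)\,dz.$$
If the rule satisfies the bound in Definition 2, then Lemma 2 gives
$$M(Q)\le D+\sqrt{C\Phi(Q)}\le D+\Phi(Q)/L+CL/4.$$
Hence its constant is at least
$$4\int_0^\sigma\big(p(r(z))-z\,r(z)\big)\,dz.\tag{1}$$

For Majority, take $\sigma=1$ and $r\equiv1+\varepsilon$, which gives $2-2\varepsilon$. For Randomized Majority, take $\sigma=1$ and $r(z)=z^{-1/2}-1$, which gives $4\int_0^1(1-\sqrt z)^2dz=2/3$.

Now let $p$ be as in the second statement, so that $p(r)+p(1/r)=1$. Take $\sigma=2/\pi$ and $r(z)=\sqrt{(\sigma-z)/z}$. Since $r(\sigma-z)=1/r(z)$, the integral of $p(r(z))$ is $\sigma/2$. The graph of $zr(z)$ is a semicircle, enclosing area $\pi\sigma^2/8$. So (1) equals $2/\pi$ for every such $p$. With Theorem 1, this proves the first statement.

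Suppose the constant is at most $2/\pi$. Then $r(z)$ maximizes $r\mapsto p(r)-zr$ for every $z\in(0,\sigma)$, as otherwise we could increase (1) by changing $r$ on a short interval. Put $q=\frac2\pi\arctan$, and note that $z=q'(r(z))$. It follows that for all $r_0,r_1>0$,
$$q'(r_1)(r_1-r_0)\le p(r_1)-p(r_0)\le q'(r_0)(r_1-r_0).$$
Thus $p'=q'$. Since $p(1)=q(1)=\frac12$, we get $p=q$. □

### 3.2 Randomized Majority

We next find the worst case of Randomized Majority in terms of $\alpha$, the parameter used in [3, 6]. We need a standard consequence of greedy coloring, which is used again in Section 4.

**Lemma 3.** In an unweighted instance, let $T\subseteq V$, and suppose each $v\in T$ has at most $d_v\in\mathbb N$ earlier neighbors in $T$. For every nonincreasing $A:\mathbb N\to[0,\infty)$,
$$\sum_{v\in T}A(d_v)\le\alpha(G[T])\sum_{j\ge0}A(j).$$

*Proof.* Color $G[T]$ greedily in the request order, with colors $0,1,\dots$. The color of $v$ is at most $d_v$, and each color is used at most $\alpha(G[T])$ times. □

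**Theorem 3.** On binary unweighted instances, Randomized Majority satisfies $M\le2\alpha+\sqrt{\frac76\alpha\Phi}$. The factor $\frac76$ cannot be lowered, even if $2\alpha$ is replaced by any other multiple of $\alpha$.

*Proof.* Let $h(z)=\max(\sqrt z,2z)$, and define
$$a(s)=\int_s^{1/2}\Big(\frac1{h(z)}-1\Big)dz,\qquad b(d)=\int_{\max(d,1/2)}^1\Big(1-\frac1{2z}\Big)dz$$
for $s\le\frac12$ and $d\le1$, with both functions zero beyond these ranges. They are nonnegative and nonincreasing. Direct integration gives $a(0)+b(0)=1$, $\int_0^\infty a=\frac1{12}$ and $\int_0^\infty b=\frac18$.

We claim that for $0\le s\le d$ with $d>0$,
$$(1-s/d)(1-d)-a(s)\le b(d).\tag{2}$$
This is clear for $d\ge1$. For $d<1$, the derivative of the left side in $s$ is $1/h(s)-1/d$ on $(0,\frac12)$, and is negative afterwards. So the maximum is at $s=\min(d^2,d/2)$. Along this curve, the left side vanishes at $d=1$, and its derivative in $d$ is $s/d^2-1=b'(d)$. It therefore equals $b(d)$, which proves (2).

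Let $d_v=s_v+c_v$ and $\lambda>0$. By (2), the probability of a mistake at $v$ is at most $\lambda c_v+a(\lambda s_v)+b(\lambda d_v)$. This also holds when $d_v=0$. Apply Lemma 3 to each label class for $a$, and to $V$ for $b$. Bounding each resulting sum by its first term plus an integral gives
$$M\le\lambda\Phi+2\alpha+\frac\alpha\lambda\Big(\frac2{12}+\frac18\Big).$$
The infimum over $\lambda$ is the stated bound.

For the lower bound, request a large independent set containing many vertices of each label. Then request a clique $Q$ with vertices $0,\dots,L-1$ and alternating labels. For $j<L/2$, join vertex $j$ to oppositely labeled vertices of the independent set until it has $\lceil\sqrt{jL/2}\,\rceil$ earlier neighbors. Vertex $j$ has $\lfloor j/2\rfloor$ correct votes, so
$$\frac{M(Q)}L\to\int_0^{1/2}\big(1-\sqrt{z/2}\big)dz+\frac14=\frac7{12},$$
$$\frac{\Phi(Q)}{L^2}\to\int_0^1\Big(\max\big(\sqrt{z/2},z\big)-\frac z2\Big)dz=\frac7{24}.$$
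Thus $M(Q)^2/\Phi(Q)\to\frac76$ and $M(Q)\to\infty$. Lemma 2 completes the proof. □

## 4 Voting Rules and General Algorithms

In this section all instances are unweighted.

### 4.1 Counting Votes Is Enough

We describe a guarantee by a set $\mathcal B$ of pairs $(\lambda,B)$ with $\lambda>0$ and $B\ge0$. An algorithm *satisfies $\mathcal B$ on $S$* if
$$M(S)\le\lambda\Phi(S)+B\beta(S)\qquad\text{for all }(\lambda,B)\in\mathcal B.$$
For example, the bound $D\beta+\sqrt{C\beta\Phi}$ corresponds to the pairs $(\lambda,\,D+\frac C{4\lambda})$, $\lambda>0$.

The obstructions to a guarantee are collections of growing cliques that compete for new vertices.

**Definition 4.** A *schedule* consists of a finite set of *groups*, each group $x$ having a label $\ell(x)\in K$, and a finite sequence of *meetings*. A meeting $e$ is a set of at least two groups with distinct labels, and the same set may meet several times. For $x\in e$, let $\rho(x,e)$ be the number of earlier meetings containing $x$. The *cost* of $x$ is
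$$\varphi(x)=\sum_{e\ni x}\ \sum_{y\in e\setminus\{x\}}\rho(y,e).$$

**Theorem 4.** For every $k\ge2$ and every nonempty $\mathcal B$, the following are equivalent.

1. Some voting rule satisfies $\mathcal B$ on every subset of every instance.
2. Some decentralized algorithm satisfies $\mathcal B$ on $V$ in every instance.
3. Some unrestricted algorithm satisfies $\mathcal B$ on every subset of every instance.
4. For every schedule, and every choice of a pair $(\lambda_x,B_x)\in\mathcal B$ for each group $x$,
$$\sum_e(|e|-1)\le\sum_x\big(\lambda_x\varphi(x)+B_x\big).\tag{3}$$

*Proof.* Clearly 1 implies both 2 and 3. We show that each of these implies 4, and that 4 implies 1.

**2 implies 4.** For each meeting $e$ in turn, and each $x\in e$, we build an instance $I(x,e)$ with a marked clique. For every $y\in e$ that has met before, take a fresh copy of $I(y,e')$, where $e'$ is the previous meeting of $y$. Request these disjoint instances one after another, in an order that depends only on $e$. Then request a new vertex, adjacent exactly to their marked cliques, and label it $\ell(x)$. The new marked clique consists of this vertex and the marked clique taken for $x$, if there is one.

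The view of the new vertex depends on $e$ but not on $x$. So the algorithm predicts there according to a distribution $u_e$ that does not depend on $x$.

Fix a group $x$ that meets at least once, and let $Q_x$ be the marked clique of $I(x,e)$ for its last meeting $e$. By induction, $Q_x$ is terminal and is labeled $\ell(x)$. It has one vertex for each meeting $e\ni x$, and that vertex has $\sum_{y\in e\setminus\{x\}}\rho(y,e)$ incorrect votes. Hence $\Phi(Q_x)=\varphi(x)$, and Lemma 2 with $N\to\infty$ gives
$$\sum_{e\ni x}\big(1-u_e(\ell(x))\big)=M(Q_x)\le\lambda_x\varphi(x)+B_x.$$
Sum over these groups. The labels in a meeting are distinct, so $\sum_{x\in e}u_e(\ell(x))\le1$. Since every $B_x\ge0$, (3) follows.

**3 implies 4.** We generate a random instance, independently of the algorithm's coins. Give each group $N$ initially empty cliques, and process the meetings in order. During meeting $e$, call a clique of $x\in e$ *ready* if it has exactly $\rho(x,e)$ vertices. As long as every $x\in e$ has a ready clique, play the following round.

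- Select the first ready clique of each $x\in e$.
- Request a new vertex whose earlier neighbors are exactly the vertices of the selected cliques.
- Draw $x\in e$ uniformly, label the vertex $\ell(x)$, and add it to the selected clique of $x$.

All outcomes can be placed in one finite graph, known to the algorithm. It has a vertex for each possible history of draws after which another round is played. That vertex is joined to the vertices of those earlier histories that the process prescribes. Vertices that are not reached are requested last, with arbitrary labels, and do not affect $M$, $\Phi$ or $\beta$ on our cliques. The requested vertex is determined by the earlier draws. So in each round of $e$, the algorithm errs with conditional probability at least $1-1/|e|$.

Let $T_e\le|e|N$ be the number of rounds of $e$. Use one infinite sequence of draws for each meeting, and let $N\to\infty$. We claim that, almost surely, every $x\in e$ receives $N-o(N)$ vertices during $e$. By induction, each $x\in e$ starts with $N-o(N)$ ready cliques: those that grew in its previous meeting, or all $N$ if it has not met before. The meeting ends when one of these supplies runs out. By the strong law of large numbers, all groups in $e$ have then been drawn $N-o(N)$ times. This proves the claim, and bounded convergence gives $\mathbb E T_e/N\to|e|$.

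For every outcome, each clique $Q$ of group $x$ has $\beta(Q)\le1$, and so $M(Q)-\lambda_x\Phi(Q)\le B_x$. Summing over all cliques, and taking expectations round by round, gives
$$\sum_e\frac{\mathbb E T_e}{|e|}\Big(|e|-1-\sum_{x\in e}\lambda_x\sum_{y\in e\setminus\{x\}}\rho(y,e)\Big)\le N\sum_xB_x.$$
Dividing by $N$ and passing to the limit gives (3).

**4 implies 1.** The voting rules on integer tallies form a product of simplices, which is compact, and each required inequality defines a closed subset. We may therefore assume that $\mathcal B=\{(\lambda_i,B_i)\}$ is finite.

A *type* is a pair $\tau=(\ell,i)$, and we write $\lambda_\tau=\lambda_i$ and $B_\tau=B_i$. A *pattern* $P$ is a nonempty set of pairs $(\tau,a)$, with $a\in\mathbb N$, in which no label appears twice. Let $\Lambda_P=\sum_{(\tau,a)\in P}\lambda_\tau$, and define the *gain*
$$g(P)=|P|-1-\sum_{(\tau,a)\in P}(\Lambda_P-\lambda_\tau)\,a.$$
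We claim that there are numbers $A_\tau(a)\ge0$ with
$$\sum_{a\geq0}A_\tau(a)\le B_\tau\ \text{ for all }\tau,\qquad \sum_{(\tau,a)\in P}A_\tau(a)\ge g(P)\ \text{ for all }P.\tag{4}$$
Only patterns of positive gain matter. In these, $|P|\ge2$ and every $a$ is less than $k/\min_i\lambda_i$. Setting $A_\tau(a)=0$ for all other $a$ makes (4) a finite linear system.

Suppose it has no solution. By Farkas' lemma, there are $m_\tau\ge0$, and $y_P\ge0$ for the patterns of positive gain, such that
$$\sum_{P\ni(\tau,a)}y_P\le m_\tau\ \text{ for all }(\tau,a),\qquad \sum_Py_P\,g(P)>\sum_\tau m_\tau B_\tau.\tag{5}$$
The weak inequalities define a rational cone. So after a small perturbation and a scaling, we may assume that all $y_P$ and $m_\tau$ are integers.

Create $m_\tau$ groups of each type $\tau$, with the label and the pair $(\lambda_\tau,B_\tau)$ of that type. Create $y_P$ meetings for each pattern $P$. For each $(\tau,a)$, at most $m_\tau$ meetings have a pattern containing $(\tau,a)$. Place a different group $x$ of type $\tau$ in each such meeting $e$, and set $a(x,e)=a$. For a fixed group $x$, the numbers $a(x,e)$ are then distinct nonnegative integers.

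It remains to put the meetings in order. There may be no order that agrees with all the numbers $a(x,e)$. Instead, we order the meetings by nonincreasing $\Lambda_e=\sum_{x\in e}\lambda_x$. For every group $x$, the coefficients $\Lambda_e-\lambda_x$ are then nonnegative and nonincreasing along its meetings, while $\rho(x,e)$ runs through $0,1,2,\dots$. The rearrangement inequality gives
$$\sum_{e\ni x}(\Lambda_e-\lambda_x)\,\rho(x,e)\le\sum_{e\ni x}(\Lambda_e-\lambda_x)\,a(x,e).$$
Summed over $x$, the left side is $\sum_x\lambda_x\varphi(x)$. Therefore, by (5),
$$\sum_e(|e|-1)-\sum_x\lambda_x\varphi(x)\ge\sum_Py_P\,g(P)>\sum_xB_x.$$
This contradicts (3), so (4) has a solution. The gain is nonincreasing in each $a$, so replacing $A_\tau(a)$ by $\min_{a'\le a}A_\tau(a')$ preserves (4). We may thus take every $A_\tau$ to be nonincreasing.

We now define the voting rule. Given tallies $(n_\ell)$, put
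$$\epsilon_\ell=\min_i\Big(\lambda_i\sum_{\ell'\ne\ell}n_{\ell'}+A_{(\ell,i)}(n_\ell)\Big),$$
and let $i_\ell$ attain the minimum. If $J=\{\ell:\epsilon_\ell<1\}$ is nonempty, apply (4) to the pattern $\{((\ell,i_\ell),n_\ell):\ell\in J\}$. This gives
$$\sum_{\ell\in J}\epsilon_\ell\ge\sum_{\ell\in J}\Big(\lambda_{i_\ell}\sum_{\ell'\in J\setminus\{\ell\}}n_{\ell'}+A_{(\ell,i_\ell)}(n_\ell)\Big)\ge|J|-1.$$
Hence $\sum_\ell(1-\epsilon_\ell)_+\le1$, and we can predict each label $\ell$ with probability at least $1-\epsilon_\ell$.

For every $i$, this rule errs at $v$ with probability at most $\lambda_ic_v+A_{(f(v),i)}(s_v)$. Summing over $S$, and applying Lemma 3 to each label class of $S$, gives $M(S)\le\lambda_i\Phi(S)+B_i\beta(S)$. □

### 4.2 Optimality of the Arctangent Algorithm

By Theorem 4, a lower bound for all these algorithms only requires a suitable schedule.

**Theorem 5.** Let $k\ge2$ and $C,D\geq0$. Suppose that $M(S)\le D\beta(S)+\sqrt{C\beta(S)\Phi(S)}$ holds in every instance, either for a decentralized algorithm with $S=V$, or for an unrestricted algorithm with all $S\subseteq V$. Then $C\ge2/\pi$.

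*Proof.* Apply Theorem 4 to the pairs $(\lambda,D+\frac C{4\lambda})$, and take the infimum over each $\lambda_x$ in (3). Every schedule then satisfies
$$\sum_e(|e|-1)\le\sum_x\Big(D+\sqrt{C\varphi(x)}\Big).\tag{6}$$
Take groups $x_1,\dots,x_n$ with one label and $y_1,\dots,y_n$ with another. Let
$$\mu(i,j)=\frac{2ij}{(i^2+j^2)^2},$$
and let $t$ be a positive integer for which all $t\mu(i,j)$ with $i,j\le n$ are integers. The pair $\{x_i,y_j\}$ meets $t\mu(i,j)$ times, and the meetings are ordered by nonincreasing $i+j$.

The function $z\mapsto\mu(z,j)$ is unimodal on $(0,\infty)$ and is at most $1/(z^2+j^2)$. Its sum over the integers $z\ge i$ is therefore at most its integral plus its supremum on $[i,\infty)$. So at any meeting $e$ of $x_i$ and $y_j$,
$$\rho(y_j,e)\le t\sum_{z\ge i}\mu(z,j)\le t\,\frac{j+1}{i^2+j^2}.$$
It follows that $\varphi(x_i)\le t^2\psi_i$, and by symmetry $\varphi(y_i)\le t^2\psi_i$, where
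$$\psi_i=\sum_{j\ge1}\frac{2ij(j+1)}{(i^2+j^2)^3}.$$
As $i\to\infty$, Riemann sums in $z=j/i$ give
$$i^2\psi_i\to\int_0^\infty\frac{2z^2\,dz}{(1+z^2)^3}=\frac\pi8,\qquad i\sum_{j<i}\mu(i,j)\to\int_0^1\frac{2z\,dz}{(1+z^2)^2}=\frac12.$$
Divide (6) by $t$ and let $t\to\infty$, with $n$ fixed. We obtain
$$2\sum_{i\le n}\sum_{j<i}\mu(i,j)\le2\sqrt C\sum_{i\le n}\sqrt{\psi_i}.$$
As $n\to\infty$, the left side is $(1+o(1))\ln n$ and the right side is $\big(\sqrt{C\pi/2}+o(1)\big)\ln n$. Hence $C\ge2/\pi$. □

One of the two restrictions in Theorem 5 is needed. With shared memory, and a guarantee only for $V$, a standard use of expert advice gives a smaller constant.

**Theorem 6.** For $k=2$ and every $\varepsilon>0$, some unrestricted algorithm has constant at most $\frac12+\varepsilon$.

*Proof.* For $t=1,\dots,|V|$, let rule $t$ predict $\ell$ with probability $\frac12+\frac{n_\ell-n_{-\ell}}{2t}$, clipped to $[0,1]$. It errs at $v$ with probability at most $\big(c_v+(t-s_v)_+\big)/(2t)$. By Lemma 1, its expected number of mistakes satisfies
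$$M_t\le\frac\Phi{2t}+\beta\Big(\frac12+\frac t4\Big).$$
For $t=\lfloor\sqrt{2\Phi/\beta}\rfloor+1\le|V|$, this is at most $\beta+\sqrt{\beta\Phi/2}$.

Combine the rules by the Hedge algorithm [5], using their mistake probabilities as losses. With learning rate $\eta>0$ and prior $(\pi_t)$, Hedge guarantees
$$M\le\frac{\eta M_t+\ln(1/\pi_t)}{1-e^{-\eta}}\qquad\text{for every }t.$$
Take a prior with $\pi_t\ge\frac1{t(t+1)}$. For the above $t$ and any $\delta>0$, we have $\ln(1/\pi_t)\le\delta\sqrt{\beta\Phi}+O_\delta(1)$. Since $\beta\ge1$, choosing $\eta$ and then $\delta$ small enough proves the theorem. □

## 5 Conclusion

For guarantees given by linear bounds in $\Phi$ and $\beta$, a vertex gains nothing from hearing more than the labels of its earlier neighbors. Among all decentralized algorithms the best constant is $2/\pi$, and the Arctangent algorithm attains it without tuning, for any number of labels and any weights. The leading term of Randomized Majority is larger by a factor of exactly $\sqrt{\pi/3}\approx1.023$, and that of Majority by a factor of $\sqrt\pi$.

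Two questions remain open. Our optimality results use $\beta$. In terms of $\alpha$, Theorem 3 gives the exact constant of Randomized Majority, but we have not determined the best decentralized one. We also do not know whether $2/\pi$ can be improved when a vertex may rewrite the notes of its earlier neighbors.
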